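# More Discoveries than Observations: Optimal False Discovery Control in Soft Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scalar outcome is regressed on a tensor with $P$ entries, the signal may be spread over many more entries than the sample size $n$. Typical entries are then individually undetectable, and knockoff filters make at most order $n$ discoveries. Low-rank models flag many more entries, but their guarantees require the model to be true. For Gaussian predictors with known covariance, we give a polynomial-time rule that controls the false discovery proportion in finite samples for *every* coefficient tensor. If the tensor follows a PARAFAC model, the rule finds almost all of its non-zero entries once $n\gg\sqrt P$. For soft PARAFAC tensors, we determine the exact limit of the smallest worst-case false discovery rate at which any method can select a given fraction of the entries, and our rule attains it. The limit is a staircase with steps at $n=P^{1-1/(2r)}$, $r=1,2,\dots$, whose heights are averages of a Christoffel function. Under the Gaussian softening prior, the staircase descends to the Bayes oracle for matrices and stays strictly above it for tensors with three or more modes.

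*keywords:* Christoffel function, false discovery rate, knockoffs, moment problem, parafac, tensor regression

## 1 Introduction

Images and networks enter regression models as arrays, and the scientific question is usually which entries matter. In brain connectomics, for example, one asks which connections are related to a trait, and in which direction. Sparsity is doubtful there, since a region may contribute weakly through all of its connections. Tensor regression handles such signals by sharing information among entries that lie in a common row. This creates a risk, because an irrelevant entry can be reported on the strength of its neighbors.

In this paper, we determine how much can be discovered by sharing information when the error guarantee must hold whether or not the assumed structure is correct.

### 1.1 Entry selection in the literature

Zhou et al. (2013) and Guhaniyogi et al. (2017) estimate the coefficient tensor through a low-rank, or *hard*, PARAFAC decomposition. Papadogeorgou et al. (2019) introduced the *soft* PARAFAC and the Softer prior, under which entries vary around a low-rank mean. In two of their simulations, about 12% and 29% of the entries flagged by hard PARAFAC credible intervals were false discoveries. They left multiplicity control for structured coefficients as an open problem. In the related problem of matrix completion, Ma et al. (2023) control the false discovery rate (FDR) when the low-rank model is true.

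Methods that need no structure include the procedure of Benjamini and Hochberg (1995) and knockoffs (Barber and Candès, 2015; Candès et al., 2018). They need evidence about each entry, and §3 shows what this costs when $n\ll P$. Li and Fithian (2021) give a different limitation, for fixed-X knockoffs.

Optimality theory mostly assumes a correct prior and thresholds a local false discovery or false sign rate (Sun and Cai, 2007; Stephens, 2017; Nie and Wu, 2023). Roquain and Verzelen (2022) study the cost of not knowing the null distribution.

Our construction draws on three further ideas.

- The number of nulls in a set can be bounded without identifying them (Goeman and Solari, 2011). Brennan et al. (2020) do this for weak effects in a sequence model, and their rate for two-point mixtures is an analogue of our first threshold. Carpentier and Verzelen (2021) test sparsity levels below $n$ in regression.
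- Average error rates can be bounded over all distributions with given moments. Armstrong et al. (2022) use this for empirical Bayes intervals.
- Moments of regression coefficients can be learned when $n\ll P$. See Dicker (2014) and Kong and Valiant (2018) for the signal variance, and Fan et al. (2026) for higher moments of identically distributed coefficients.

To our knowledge, neither the possibility of making many more than $n$ discoveries with a guarantee for all coefficient tensors, nor the optimal error for doing so, has been established.

### 1.2 Our contribution

We measure power under a soft PARAFAC prior and error in the worst case over all tensors. Theorem 1 gives a rule with finite-sample error control. Theorem 2 shows that the rule is asymptotically optimal, including the constant. Together with Proposition 3, it gives the smallest worst-case FDR at which a fraction $t$ of the entries can be selected with high probability.

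| Sample size | Smallest worst-case FDR |
|---|---|
| $n\ll P^{1/2}$ | at least $1-R^2$ |
| $P^{1/2}\ll n\ll P^{3/4}$ | $\Phi_1(t)$ |
| $P^{3/4}\ll n\ll P^{5/6}$ | $\Phi_2(t)$ |
| $P^{1-1/(2r)}\ll n\ll P^{1-1/(2r+2)}$ | $\Phi_r(t)$ |

Here $R^2$ is the proportion of outcome variance explained, and $\Phi_r$ is defined in §4.1. The first row assumes independent predictor entries and unknown noise variance. The limits in the other rows depend neither on the noise variance nor on the predictor covariance.

The lower bounds rest on a comparison of experiments (Lemma 2). For diffuse priors, $n$ regression observations reveal no more than $O(n)$ direct noisy observations of the coefficients.

## 2 Entry selection in tensor regression

### 2.1 Notation

Tensors have $K\ge2$ modes with $p$ rows each, and $P=p^K$ entries indexed by $j=(j_1,\dots,j_K)$. We identify them with vectors in $\mathbb R^P$, with Euclidean norm $\|\cdot\|$. The $p\times(P/p)$ unfolding of a tensor $A$ along mode $k$ is $A_{(k)}$. Limits are taken as $p\to\infty$ with $K$ fixed, and $a\ll b$ means $a/b\to0$. Constants $c,C>0$ may change between lines.

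### 2.2 Selection rules and their errors

We observe $n$ independent pairs with
$$Y_i=X_i^TB+\epsilon_i,\qquad X_i\sim N(0,\Sigma),\qquad \epsilon_i\sim N(0,\tau^2),\tag{1}$$
where $\epsilon_i$ is independent of $X_i$. The covariance $\Sigma$ is known and satisfies $I\preceq\Sigma\preceq\kappa I$. Both $\kappa$ and $\tau>0$ are fixed.

A discovery is a claim $B_j\notin N$, where $N$ belongs to a family $\mathcal N$ of null sets. We treat two families together:

- *unsigned* claims, with $\mathcal N=\{\{0\}\}$;
- *signed* claims, with $\mathcal N=\{(-\infty,0],[0,\infty)\}$.

A selection rule, possibly randomized, returns a set $\hat S$ and a null set $\hat N_j$ for each $j\in\hat S$. Its false discovery proportion and rate are
$$\mathrm{FDP}=\frac{\#\{j\in\hat S:B_j\in\hat N_j\}}{\max(|\hat S|,1)},\qquad \mathrm{FDR}_B=\mathbb E_B\,\mathrm{FDP}.$$

### 2.3 Soft PARAFAC coefficient tensors

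Power is evaluated under the following prior. Probabilities without a subscript $B$ average over it.

**Assumption S.** The row effects $\gamma_{k,i}\in\mathbb R^D$, for $k\le K$ and $i\le p$, are independent with $\gamma_{k,i}\sim F_k$. Each $F_k$ has a finite, nonsingular second moment matrix. Write $\Gamma$ for all row effects and $\xi_j=(\gamma_{1,j_1},\dots,\gamma_{K,j_K})$. The coefficient tensor is $B=P^{-1/2}b$, where given $\Gamma$ the entries $b_j\sim G_{\xi_j}$ are independent and
$$\mathbb E(b_j\mid\Gamma)=\sum_{d=1}^D\prod_{k=1}^K\gamma_{k,j_k}^{(d)}.$$
All marginal moments of $b_j$ are finite, and $D$, $F_k$ and the kernel $G$ do not depend on $p$.

The factor $P^{-1/2}$ keeps the explained variance of order one. The hard PARAFAC corresponds to point masses $G_\xi$. Given its global and component-level hyperparameters, the Softer prior has independent Laplace row effects and
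$$b_j=\sum_{d=1}^D\prod_{k=1}^K\big(\gamma_{k,j_k}^{(d)}+s_{k,d}\,g_{k,j}^{(d)}\big),\tag{2}$$
with $s_{k,d}>0$ and independent standard normal $g_{k,j}^{(d)}$. Assumption S also allows additive deviations, and entries that are set to zero at random.

## 3 Selection using entry-specific evidence

By Pinsker's inequality, a level-$\alpha$ test of $B_j=0$ has power at most $\alpha+|B_j|\sqrt{\kappa n}/(2\tau)$. Under Assumption S with $n\ll P$, its power therefore does not exceed its level in the limit.

Model-X knockoffs can use a tensor model in their statistics and remain valid if it is wrong. They generate $\tilde X$, independent of $Y$ given $X$, such that swapping any entries with their knockoffs preserves the law of $(X,\tilde X)$. They compute statistics $W_j$ such that swapping entry $j$ changes the sign of $W_j$ alone. They then select $\hat S=\{j:W_j\ge w\}$ at a threshold $w>0$ for which $\#\{j:W_j\le-w\}\le\alpha|\hat S|$.

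**Proposition 1.** *Let $\alpha\in(0,1)$. Under (1), for every $B$, every knockoff construction and every choice of statistics, even one that uses $B$,*
$$\mathbb E_B|\hat S|\le\frac{n\log(1+B^T\Sigma B/\tau^2)+\log4}{c_\alpha},\qquad c_\alpha=\log\frac2{1+\alpha}+\alpha\log\frac{2\alpha}{1+\alpha}>0.$$

Knockoffs therefore select a vanishing fraction of the entries when $n\ll P$. The proofs of this and all later results are collected in Appendix A.

## 4 Selection using moment certificates

### 4.1 The certifiable local false discovery rate

Let $\mathcal P_r(N)$ be the set of polynomials $f(x)=\sum_{l=0}^{2r}f_lx^l$ with $f\ge1_N$ on $\mathbb R$. In any group of coefficients, the fraction lying in $N$ is at most the average of $f$, and that average depends only on $2r$ moments. Define
$$\ell_r(G,N)=\inf_{f\in\mathcal P_r(N)}\int f\,dG,\qquad \ell_r(\xi)=\min_{N\in\mathcal N}\ell_r(G_\xi,N).$$
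Suppose that $G$ has more than $r$ support points, and let $q_0,\dots,q_r$ be its orthonormal polynomials. The bound for unsigned claims is then the Christoffel function at zero:
$$\ell_r(G,\{0\})=\Big\{\sum_{i=0}^rq_i(0)^2\Big\}^{-1}.\tag{3}$$
For $t\in(0,1]$ and $\xi\sim F_1\otimes\dots\otimes F_K$, let
$$\Phi_r(t)=\frac1t\min\big\{\mathbb E[s(\xi)\ell_r(\xi)]:0\le s\le1,\ \mathbb E s(\xi)=t\big\}.\tag{4}$$
This is the average of the quantile function of $\ell_r(\xi)$ over $(0,t)$. It is continuous and nondecreasing in $t$.

### 4.2 The selection rule

Fix integers $r\ge1$ and $M\le p$, and levels $\alpha,\delta\in(0,1)$. Split the sample into halves of size $\bar n=\lfloor n/2\rfloor\ge2r$. With the convention $\operatorname{sign}(0)=-1$, put
$$Z_i=\operatorname{sign}(Y_i)\,\Sigma^{-1}X_i,\qquad \beta=\mathbb E_BZ_i.$$
Under (1), $\beta=a_BB$ with $a_B=\{\pi(B^T\Sigma B+\tau^2)/2\}^{-1/2}$.

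**Step 1: form cells.** Let $\bar Z$ be the mean of the $Z_i$ in the first half. For each mode $k$, let $U_k\in\mathbb R^{p\times M}$ contain orthonormal eigenvectors for the $M$ largest eigenvalues of
$$\hat A_k=\bar Z_{(k)}\bar Z_{(k)}^T-\bar n^{-1}\mathbb E\big[\Xi_{(k)}\Xi_{(k)}^T\big],\qquad \Xi\sim N(0,\Sigma^{-1}).$$
Divide $[-M,M)^M$ into cubes of side $1/M$. Group the rows of $\sqrt p\,U_k$ by cube, with one extra group for those outside. Intersect these groups with $M$ blocks of consecutive row indices, each of size at most $\lceil p/M\rceil$.

A *cell* is a product of one nonempty group from each mode. The number $T$ of cells is at most $T_M=[M\{(2M^2)^M+1\}]^K$.

**Step 2: estimate moments.** Using the second half, compute for each cell $\mathcal C$ and each $1\le l\le2r$
$$\hat m_{\mathcal C,l}=\frac{P^{l/2}}{|\mathcal C|}\sum_{j\in\mathcal C}\binom{\bar n}{l}^{-1}\sum_{i_1<\dots<i_l}Z_{i_1,j}\cdots Z_{i_l,j},$$
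together with
$$\eta_{\mathcal C}^2=\frac{2rT}\delta\Big[\exp\Big\{\frac{4r^2P}{\bar n|\mathcal C|^{1/(2r)}}\Big\}-1\Big],\qquad \varepsilon_{\mathcal C}=2\eta_{\mathcal C}(1+|\hat m_{\mathcal C,2r}|).$$

**Step 3: certify.** If $\eta_{\mathcal C}>1/2$, set $\hat\ell_{\mathcal C}=1$ and choose any $\hat N_{\mathcal C}\in\mathcal N$. Otherwise set
$$\hat\ell_{\mathcal C}=\min_{N\in\mathcal N}\inf_{f\in\mathcal P_r(N)}\Big\{f_0+\sum_{l=1}^{2r}\big(f_l\hat m_{\mathcal C,l}+\varepsilon_{\mathcal C}|f_l|\big)\Big\}_+,$$
and let $\hat N_{\mathcal C}$ attain the minimum. Taking $f=1$ shows that $\hat\ell_{\mathcal C}\le1$.

**Step 4: select.** Sort the cells by increasing $\hat\ell_{\mathcal C}$. Select the longest initial run for which $\sum|\mathcal C|\hat\ell_{\mathcal C}\le\alpha\sum|\mathcal C|$, and claim $B_j\notin\hat N_{\mathcal C}$ throughout each selected cell.

For fixed $r$ the rule runs in polynomial time. The inner sums in Step 2 are elementary symmetric polynomials, computable in $O(nr)$ operations per entry. Step 3 consists of semidefinite programs with matrices of order $O(r)$. The rule does not use $\tau$, $D$, $F_k$ or $G$.

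### 4.3 Validity for every coefficient tensor

**Theorem 1.** *Let the pairs $(X_i,Y_i)$ be independent and identically distributed, with $X_i\sim N(0,\Sigma)$ and an arbitrary conditional law of $Y_i$. Put $\beta=\mathbb EZ_i$. With probability at least $1-\delta$,*
$$\#\{j\in\mathcal C:\beta_j\in\hat N_{\mathcal C}\}\le|\mathcal C|\,\hat\ell_{\mathcal C}\quad\text{for all cells }\mathcal C.$$
*In particular, under (1), $\Pr_B(\mathrm{FDP}>\alpha)\le\delta$ and $\mathrm{FDR}_B\le\alpha+\delta$ for every $B\in\mathbb R^P$ and every $\tau$.*

**Remark 1.** *Beyond the linear model.* The variable $(\Sigma^{-1}X)_j$ is centered and independent of the other entries of $X$. Hence $\beta_j=0$ whenever $Y$ is independent of entry $j$ given the others. Unsigned discoveries thus carry a model-free guarantee, as knockoff discoveries do. In logistic regression $\beta$ is a positive multiple of $B$, so signed claims are covered as well. The proof uses only that $\operatorname{Cov}(Z_i)\preceq I$, so it also applies to non-Gaussian predictors with independent standardized entries.

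### 4.4 The optimal error

**Theorem 2.** *Let (1) and Assumption S hold, and fix $r\ge1$ and $t\in(0,1]$.*

*(a) Suppose that $n\gg P^{1-1/(2r)}$. Let $M\to\infty$ and $\delta\to0$ slowly enough that $T_M^4\ll p$ and $T_M^2P^{1-1/(2r)}\ll n\delta$. If $\alpha>\Phi_r(t)$, the rule of §4.2 satisfies*
$$\Pr(|\hat S|\ge tP)\to1.$$

*(b) Suppose that $n\ll P^{1-1/(2r+2)}$. Every sequence of selection rules, even one that knows $\tau$ and the prior, satisfies*
$$\sup_B\mathrm{FDR}_B\ge\Phi_r(t)\Pr(|\hat S|\ge tP)-o(1).$$
*For $\alpha<\Phi_r(t)$, it also satisfies*
$$\sup_B\Pr\nolimits_B(\mathrm{FDP}>\alpha)\ge\Pr(|\hat S|\ge tP)-o(1).$$

Between the two thresholds the bounds meet. Among rules that select at least $tP$ entries with probability at least $\vartheta\in(0,1)$, the smallest worst-case FDR converges to $\vartheta\Phi_r(t)$. For the upper bound, apply our rule with probability slightly above $\vartheta$ and otherwise select nothing. The case $\Phi_r(t)=1$ is trivial.

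Part (b) is proved by constructing a second prior that puts as much mass on the null sets as the first $2r+1$ moments allow. The next result shows that the data cannot distinguish the two priors.

**Proposition 2.** *Fix $m\ge1$ and let $n\ll P^{1-1/(m+1)}$. Consider (1) with $B=P^{-1/2}b$ under two product priors on $b$, each with its own noise variance in a fixed compact subset of $(0,\infty)$. Suppose that:*

1. *each $b_j$ has the same first $m$ moments under both priors;*
2. *$v=\tau^2+P^{-1}\sum_j\Sigma_{jj}\operatorname{Var}(b_j)$ is the same under both;*
3. *$P^{-1}\sum_j\mathbb E|b_j|^{16(m+1)}\le C$ under both.*

*Then the total variation distance between the two marginal laws of the data tends to zero, uniformly over such pairs.*

### 4.5 Samples smaller than $\sqrt P$

**Proposition 3.** *Let (1) and Assumption S hold with $\Sigma=I$, and put $R^2=\mathbb Eb_j^2/(\mathbb Eb_j^2+\tau^2)$. For any sequence of rules, let $\overline{\mathrm{FDR}}$ be the supremum of the FDR over all coefficient tensors and noise variances.*

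*(a) If $n\ll\sqrt P$, then for every $t\in(0,1]$,*
$$\overline{\mathrm{FDR}}\ge(1-R^2)\Pr(|\hat S|\ge tP)-o(1).$$

*(b) Suppose that the law of $b$ is invariant under changing the sign of any row, as it is for Softer. If $n\ll p$, then*
$$\overline{\mathrm{FDR}}\ge\Pr(\hat S\ne\emptyset)-o(1).$$

For matrices $p=\sqrt P$. Under Softer with $\Sigma=I$ and unknown $\tau$, the optimal error is therefore known at $n=P^\rho$ for every $\rho\in(0,1)$ other than the thresholds.

## 5 Consequences for the hard and the soft PARAFAC

### 5.1 Hard PARAFAC tensors

If $G_\xi$ is a point mass, then $\ell_1(\xi)=0$ unless that mass is at zero. Hence $\Phi_1(t)=0$ for $t=\Pr(b_j\ne0)$. Once $n\gg\sqrt P$, our rule finds all but a fraction $\alpha+o_P(1)$ of the non-zero entries, with their signs, for any fixed $\alpha>0$. The number of discoveries can thus be of any order below $n^2$, against order $n$ for knockoffs.

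Low-degree lower bounds suggest that polynomial-time estimation of a low-rank coefficient tensor already requires about $p^{K/2}=\sqrt P$ observations (Luo and Zhang, 2024). Protection against arbitrary departures from low rank is available at this same order of sample size.

### 5.2 Soft PARAFAC tensors

For both kinds of claim, with the convention $0/0=1$,
$$\ell_1(\xi)=\frac{\operatorname{Var}(b_j\mid\xi_j=\xi)}{\mathbb E(b_j^2\mid\xi_j=\xi)}.$$
Papadogeorgou et al. (2019) tune their prior through its *additional variance*, the share of prior variance that is due to softening. The ratio above is the entrywise version of that share. For $P^{1/2}\ll n\ll P^{3/4}$, it is exactly the error that must be charged for selecting the entry.

Higher moments lower the charge. For $G_\xi=N(3,1)$, formula (3) gives $1/10$, $1/42$ and $1/96$ for $r=1,2,3$.

An oracle who knows $\Gamma$ and trusts the prior would charge only $\ell^*(\xi)=\min_{N\in\mathcal N}G_\xi(N)$. Let $\Phi^*$ be defined by (4) with $\ell^*$ in place of $\ell_r$.

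**Proposition 4.** *Under the Softer prior (2), the following hold for every $t\in(0,1]$.*

*(a) For unsigned claims, $\Phi_{r+1}(t)<\Phi_r(t)$ for all $r\ge1$.*

*(b) If $K=2$, then $\lim_{r\to\infty}\Phi_r(t)=\Phi^*(t)$.*

*(c) If $K\ge3$, then $\lim_{r\to\infty}\Phi_r(t)>\Phi^*(t)$.*

**Remark 2.** *The cost of not trusting the prior.* By (a), the optimal unsigned error drops at every threshold. By (b), for matrices one can come arbitrarily close to the Bayes oracle with $n=P^\rho$ for some $\rho<1$, while retaining a guarantee for every $B$. By (c), no method can do so with three or more modes. The cause is that a product of three normal variables is not determined by its moments (Stoyanov et al., 2014).

## 6 Discussion

Array structure can be used for discovery without being trusted. In our rule the low-rank fit only proposes groups of similar entries, and the moments of those groups supply the guarantee. The guarantee concerns the reported set as a whole. No reported entry need be significant on its own, and an arbitrary subset of the set does not inherit the bound.

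The results have limits. The covariance $\Sigma$ is assumed known, as it is for Gaussian model-X knockoffs. Optimality is asymptotic, and the grid and Chebyshev bounds in §4.2 are too conservative for moderate samples. We have not evaluated the rule numerically. We also have not determined the optimal error at the thresholds themselves, or for $p\lesssim n\ll\sqrt P$ when $K\ge3$.

Finally, Theorem 2(b) applies to rules based on posterior credible intervals, but part (a) concerns a different procedure. Whether some prior attains $\Phi_r$ through its own posterior remains open.

## Appendix A: Proofs

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most $d$ in standard normal variables satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$. Mutual information is denoted by $\mathcal I$.

Under Assumption S, the pairs $(\xi_j,b_j)$ and $(\xi_{j'},b_{j'})$ are independent when $j$ and $j'$ share no row. The average over $j$ of any square-integrable function of $(\xi_j,b_j)$ therefore has variance $O(1/p)$. In particular, the empirical law of the $\ell_r(\xi_j)\in[0,1]$ converges weakly in probability, and so its quantile function converges in $L^1$. This gives
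$$\max_{1\le s\le P}\frac1P\Big|\min_{|S|=s}\sum_{j\in S}\ell_r(\xi_j)-s\,\Phi_r(s/P)\Big|=o_P(1).\tag{A.1}$$

### Proof of Proposition 1

Let $\sigma\in\{\pm1\}^P$ be uniform and independent of everything else. Obtain $\mathbf A$ from the sample $(X,\tilde X)$ by swapping the entries with $\sigma_j=-1$. Then $\mathbf A$ is independent of $\sigma$, and $W_j=\sigma_jW_j(\mathbf A,Y)$. Moreover,
$$\mathcal I(\sigma;\mathbf A,Y)=\mathcal I(\sigma;Y\mid\mathbf A)\le\mathcal I(\sigma,\mathbf A;Y)=\mathcal I(X;Y)=\tfrac n2\log(1+B^T\Sigma B/\tau^2).$$

Consider the product law under which $\sigma$ is independent of $(\mathbf A,Y)$. The signs of the non-zero $W_j$ are then independent and fair given $(\mathbf A,Y)$. Reveal them in decreasing order of $|W_j|$, multiplying by $2/(1+\alpha)$ for a positive sign and by $2\alpha/(1+\alpha)$ for a negative one.

This gives a nonnegative martingale that starts at one and is at least $e^{c_\alpha|\hat S|}$ at the threshold. Under the product law, the maximal inequality gives $\Pr(e^{c_\alpha|\hat S|}\ge x)\le1/x$, and hence $\mathbb Ee^{c_\alpha|\hat S|/2}\le2$. The Donsker–Varadhan inequality now yields
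$$\tfrac12c_\alpha\mathbb E_B|\hat S|\le\mathcal I(\sigma;\mathbf A,Y)+\log2.\qquad\square$$

### Proof of Theorem 1

Condition on the first half, which fixes the cells. Fix a cell $\mathcal C$ of size $s$ and put
$$x_j=\sqrt P\beta_j,\qquad m_{\mathcal C,l}=\frac1s\sum_{j\in\mathcal C}x_j^l,\qquad \Lambda=1+m_{\mathcal C,2r}.$$
Let $e_{h,j}$ be the elementary symmetric polynomial of degree $h$ in the $\bar n$ centered variables $\sqrt PZ_{i,j}-x_j$. Expanding the products gives
$$\hat m_{\mathcal C,l}-m_{\mathcal C,l}=\frac1s\sum_{h=1}^l\binom lh\binom{\bar n}h^{-1}\sum_{j\in\mathcal C}x_j^{l-h}e_{h,j}.$$

Let $V=\operatorname{Cov}(Z_i)\preceq\Sigma^{-1}\preceq I$. Terms with different $h$ are centered and uncorrelated, and $\mathbb Ee_{h,j}e_{h,j'}=\binom{\bar n}h(PV_{jj'})^h$. By the Schur product theorem, every entrywise power of $V$ is $\preceq I$. Therefore
$$\operatorname{Var}(\hat m_{\mathcal C,l})\le\frac1{s^2}\sum_{h=1}^l\binom lh^2\binom{\bar n}h^{-1}P^h\sum_{j\in\mathcal C}x_j^{2(l-h)}.$$

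The last sum can be controlled through $\Lambda$ alone. Put $y_j=\max(1,|x_j|)$. Then $\sum_{j\in\mathcal C}y_j^{2r}\le s\Lambda$, and so
$$\sum_{j\in\mathcal C}x_j^{2(l-h)}\le\Big(\sum_{j\in\mathcal C}y_j^{2r}\Big)\max_{j\in\mathcal C}y_j^{2r-h}\le s^{2-h/(2r)}\Lambda^2.$$
Since $\binom lh/\binom{\bar n}h\le(l/\bar n)^h$,
$$\operatorname{Var}(\hat m_{\mathcal C,l})\le\Lambda^2\Big\{\Big(1+\frac{lP}{\bar ns^{1/(2r)}}\Big)^l-1\Big\}\le\frac{\delta\,\eta_{\mathcal C}^2\Lambda^2}{2rT}.$$
By Chebyshev's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat m_{\mathcal C,l}-m_{\mathcal C,l}|\le\eta_{\mathcal C}(1+m_{\mathcal C,2r})\quad\text{for all }\mathcal C\text{ and }l\le2r.\tag{A.2}$$

Work on this event. If $\eta_{\mathcal C}\le1/2$, then $\Lambda\le2(1+|\hat m_{\mathcal C,2r}|)$, so every moment error is at most $\varepsilon_{\mathcal C}$. For each $f\in\mathcal P_r(N)$, the objective in Step 3 is then at least
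$$\frac1s\sum_{j\in\mathcal C}f(x_j)\ge\frac1s\#\{j\in\mathcal C:\beta_j\in N\}.$$
Cells with $\eta_{\mathcal C}>1/2$ satisfy the claim trivially. Under (1), $\beta_j\in N$ if and only if $B_j\in N$, so Step 4 gives $\mathrm{FDP}\le\alpha$. $\square$

### Proof of Theorem 2(a)

Write $m_l(\xi)=\int x^l\,dG_\xi$ and $\Delta_j^{[l]}=b_j^l-m_l(\xi_j)$. These variables are independent and centered given $\Gamma$. In the expansion of $\mathbb E\operatorname{tr}\{(\Delta^{[l]}_{(k)}\Delta^{[l]T}_{(k)})^2\}$, a term vanishes unless its two row indices or its two column indices agree. There are at most $2P^2/p$ such terms, so
$$\|\Delta^{[l]}_{(k)}\|_{\rm op}=O_P(P^{1/2}p^{-1/4}).\tag{A.3}$$

**The eigenvectors capture the row effects.** We have $\|B\|^2\to\mathbb Eb_j^2>0$ in probability, and both $a_B$ and $1/a_B$ are $O_P(1)$. Decompose $\Sigma^{-1/2}X_i$ along $\Sigma^{1/2}B$ and its orthogonal complement. The second part is independent of $Y_i$. Adding and subtracting an independent normal variable in the first direction gives
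$$\bar Z=\hat aB+\bar n^{-1/2}\Xi,\qquad \hat a=a_B+o_P(1),$$
where $\Xi\sim N(0,\Sigma^{-1})$ is independent of $B$.

For unit vectors $w,w'\in\mathbb R^p$, the vector $\Xi_{(k)}^Tw\in\mathbb R^{P/p}$ is Gaussian with covariance $\preceq I$. Given $B$, the variable $w^TB_{(k)}\Xi_{(k)}^Tw'$ is Gaussian with variance at most $\|B\|^2$. Bernstein's inequality, Gaussian tails and a $1/4$-net of size $9^p$ give
$$\|\Xi_{(k)}\Xi_{(k)}^T-\mathbb E\,\Xi_{(k)}\Xi_{(k)}^T\|_{\rm op}=O_P(\sqrt P),\qquad \|B_{(k)}\Xi_{(k)}^T\|_{\rm op}=O_P(\sqrt p).$$

Let $\Gamma_k$ be the $p\times D$ matrix of mode-$k$ row effects. Since $n\gg\sqrt P\ge p$, these bounds and (A.3) with $l=1$ give
$$\hat A_k=A_k+E_k,\qquad A_k=\hat a^2\,\Gamma_kC_k\Gamma_k^T/p,\qquad \|E_k\|_{\rm op}=o_P(1).$$
Here $C_k$ is the entrywise product of the matrices $\Gamma_{k'}^T\Gamma_{k'}/p$ over $k'\ne k$. It has a positive definite limit by the Schur product theorem.

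Let $\Pi=I-U_kU_k^T$. For $M\ge D$, Weyl's inequality gives $\Pi\hat A_k\Pi\preceq\|E_k\|_{\rm op}I$, and therefore $\|\Pi A_k\Pi\|_{\rm op}\le2\|E_k\|_{\rm op}$. It follows that
$$\Gamma_k=(\sqrt p\,U_k)R_k+\Pi\Gamma_k,\qquad \|R_k\|_{\rm op}=O_P(1),\qquad \|\Pi\Gamma_k\|_F^2=o_P(p),\tag{A.4}$$
where $R_k=U_k^T\Gamma_k/\sqrt p$.

**Cell moments approximate conditional moments.** Let $J$ be a uniformly chosen entry, let $\mathcal C$ be its cell, and let $J'$ be uniform in $\mathcal C$. Given $\Gamma$, $B$ and the data, each of $J$ and $J'$ is uniform over all entries. Thus $\xi_J$ and $\xi_{J'}$ both have law $F=F_1\otimes\dots\otimes F_K$.

The rows of $\sqrt p\,U_k$ have mean squared norm $M$, so at most a fraction $1/M$ lie outside the grid. Each cube has diameter $M^{-1/2}$. By (A.4), $\xi_J-\xi_{J'}\to0$ in probability. Approximating $m_l$ in $L^1(F)$ by bounded uniformly continuous functions then gives
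$$\mathbb E|m_l(\xi_J)-m_l(\xi_{J'})|\to0.$$

The unfolded indicator of a cell has rank one. By (A.3),
$$\frac1P\sum_{\mathcal C'}\Big|\sum_{j\in\mathcal C'}\Delta_j^{[l]}\Big|\le T_MP^{-1/2}\|\Delta_{(1)}^{[l]}\|_{\rm op}=o_P(1).$$
The last two displays show that $m_{\mathcal C,l}=a_B^lm_l(\xi_J)+o_P(1)$.

**The certificates are asymptotically no larger than $\ell_r$.** With probability at least $1-1/T_M$, we have $|\mathcal C|\ge P/T_M^2$. In that case
$$\eta_{\mathcal C}^2=O\big(T_M^2P^{1-1/(2r)}/(n\delta)\big)=o(1).$$
By (A.2), $\hat m_{\mathcal C,l}=a_B^lm_l(\xi_J)+o_P(1)$ and $\varepsilon_{\mathcal C}=o_P(1)$.

For fixed $f\in\mathcal P_r(N)$, the polynomial $f(\cdot/a_B)$ also belongs to $\mathcal P_r(N)$ and has $O_P(1)$ coefficients. Using it in Step 3 gives $\hat\ell_{\mathcal C}\le\int f\,dG_{\xi_J}+o_P(1)$.

Each $\mathcal P_r(N)$ is separable. Thus $\ell_r(\xi)$ is the decreasing pointwise limit of minima of $\int f\,dG_\xi$ over fixed finite sets of such polynomials. Hence $\{\hat\ell_{\mathcal C}-\ell_r(\xi_J)\}_+\to0$ in probability, and by boundedness also in mean. Writing $\mathcal C(j)$ for the cell of $j$, we obtain
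$$\frac1P\sum_j\{\hat\ell_{\mathcal C(j)}-\ell_r(\xi_j)\}_+=o_P(1).\tag{A.5}$$

**Selection.** Every cell has at most $\lceil p/M\rceil P/p=o(P)$ entries. The shortest initial run containing at least $tP$ entries therefore has size $s=tP+o(P)$. It minimizes $\sum_{j\in S}\hat\ell_{\mathcal C(j)}$ among sets of size $s$. By (A.1) and (A.5), this minimum is at most $s\{\Phi_r(t)+o_P(1)\}$. With probability tending to one it is below $\alpha s$, and Step 4 then selects at least $s$ entries. $\square$

### Three lemmas for the lower bounds

The first lemma is a version of the classical Chebyshev–Markov–Stieltjes extremal property (Akhiezer, 1965). We need one family of laws that serves all three null sets and matches one extra moment.

**Lemma 1.** *Let $G$ have finite moments of all orders. There are finitely supported laws $G^\epsilon$, $0<\epsilon<1$, which depend measurably on $G$ and share its first $2r+1$ moments, such that $G^\epsilon(N)\to\ell_r(G,N)$ as $\epsilon\to0$ for each of the three null sets. Formula (3) holds when $G$ has more than $r$ support points.*

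*Proof.* We first show that, for distinct non-zero $z_1,\dots,z_s$, some polynomial $f\ge1_N$ of degree at most $2s$ agrees with $1_N$ at $0,z_1,\dots,z_s$.

For $N=\{0\}$, take $f(x)=\prod_i(1-x/z_i)^2$. For $N=(-\infty,0]$, take $f=1$ if no $z_i$ is positive. Otherwise interpolate the required values subject to $f'(z_i)=0$. Rolle's theorem supplies $s-1$ further zeros of $f'$, one in each gap between consecutive nodes with equal values. These $2s-1$ zeros are all the zeros of $f'$, and they are simple. Since $f$ decreases between zero and the first positive node, the local minima of $f$ are exactly the $z_i$. Hence $f\ge1_N$. The other half-line follows by reflection.

If $G$ has at most $r$ support points, this construction gives $\ell_r(G,N)=G(N)$, and we take $G^\epsilon=G$.

Otherwise, let $\lambda$ be the right side of (3) and put $\psi=\lambda\sum_{i\le r}q_i(0)q_i$. Then $\psi(0)=1$ and $\int\psi^2\,dG=\lambda$. Define
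$$\mathcal L(g)=\int g\,dG-(1-\epsilon)\lambda g(0).$$
By Cauchy–Schwarz, $\mathcal L(g^2)\ge\epsilon\int g^2\,dG$ when $\deg g\le r$. Thus $(g,h)=\mathcal L(gh)$ is an inner product on these polynomials.

Define a symmetric operator $\mathcal J$ on this space by $(g,\mathcal Jh)=\mathcal L(xgh)$. Then $\mathcal J^i1=x^i$ for $i\le r$, so $(1,\mathcal J^l1)=\mathcal L(x^l)$ for $l\le2r+1$. Let $\nu_\epsilon$ be the spectral measure of $\mathcal J$ at the vector $1$, which depends continuously on the moments of $G$. The law
$$G^\epsilon=\nu_\epsilon+(1-\epsilon)\lambda\delta_0$$
has the required moments. Also $\int\psi^2\,d\nu_\epsilon=\epsilon\lambda$.

Apply the interpolation to the real zeros of $\psi$. The function $f-1_N$ is continuous and vanishes at each of them, and $\deg f\le2\deg\psi$. For every $h>0$ there is therefore a constant $C_h$, independent of $\epsilon$, such that $f-1_N\le h+C_h\psi^2$. Consequently
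$$G^\epsilon(N)\le\ell_r(G,N)\le\int f\,dG^\epsilon\le G^\epsilon(N)+h+C_h\epsilon.$$
This proves the convergence. Finally, $(1-\epsilon)\lambda\le\ell_r(G,\{0\})\le\int\psi^2\,dG=\lambda$, which gives (3). $\square$

The next lemma replaces one observation at a time, in the spirit of the tensorization of the "less noisy" order of channels (Körner and Marton, 1977).

**Lemma 2.** *Fix $\omega,c_0\in(0,1)$. Let $(H,u)\in[-1,1]\times\mathbb R^P$ be random, with $\|u\|^2\le1-c_0$ and*
$$\sup_{\|w\|\le1}\Pr(|u^Tw|>n^{-\omega})\le\exp(-n^{1+\omega}).$$
*Let $\mathcal R$ consist of $n$ observations $(X_i,\ X_i^Tu+\sqrt{1-\|u\|^2}\,\epsilon_i)$, and let $\mathcal S=\sqrt{An}\,u+g$. Here $X_i$, $\epsilon_i$ and $g$ are standard normal, independent of each other and of $(H,u)$. For a constant $A$ depending only on $\omega$,*
$$\mathbb E\{\mathbb E(H\mid\mathcal R)^2\}\le\mathbb E\{\mathbb E(H\mid\mathcal S)^2\}+O(1/n),$$
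*where the implied constant depends only on $\omega$ and $c_0$.*

*Proof.* Put $L=\lceil2/\omega\rceil$ and $A=4L3^L$. By sufficiency, $\mathcal S$ is equivalent to $n$ independent *direct* observations $\sqrt A\,u+g_i$.

Let $R_u$ and $S_u$ be the densities of one regression observation and one direct observation, relative to the standard Gaussian law $Q$ on the respective space. Let $\mathrm{He}_l$ be the monic Hermite polynomials. Mehler's formula gives
$$R_u=\sum_{l\ge0}R_{u,l},\qquad R_{u,l}(x,y)=\frac{\|u\|^l}{l!}\mathrm{He}_l\Big(\frac{x^Tu}{\|u\|}\Big)\mathrm{He}_l(y).$$
Let $S_u=\sum_lS_{u,l}$ be the Hermite expansion, in which $S_{u,l}$ has degree $l$. In both expansions, terms with different $l$ are orthogonal, and
$$\mathbb E_QR_{u,l}R_{u',l}=(u^Tu')^l,\qquad \mathbb E_QS_{u,l}S_{u',l}=A^l(u^Tu')^l/l!.\tag{A.6}$$

**Reduction to one observation.** Consider two experiments that share $n-1$ observations, of either type, and differ in the type of the last. Let $\nu$ denote posterior expectation given the shared observations, and put $\tilde H=H-\nu H$. By orthogonality of martingale increments, the values of $\mathbb E\{\mathbb E(H\mid\text{data})^2\}$ in the two experiments differ by $\mathbb E(D_R-D_S)$, where
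$$D_R=\int\frac{\nu(\tilde HR_u)^2}{\nu(R_u)}\,dQ,\qquad D_S=\int\frac{\nu(\tilde HS_u)^2}{\nu(S_u)}\,dQ.$$
Both quantities lie in $[0,1]$. It suffices to show that $\mathbb E(D_R-D_S)\le O(n^{-2})$.

**Posterior draws are nearly orthogonal.** The true $u$ and one posterior draw $u'$ have the same joint law as two posterior draws. By (A.6), the likelihood of the shared observations has second moment at most $C^n$ under the Gaussian reference law. If the observations are drawn from that law, then $u'$ is independent of the true $u$. Cauchy–Schwarz therefore gives
$$\mathbb E\,\nu^{\otimes2}(|u^Tu'|>n^{-\omega})\le C^{n/2}\exp(-n^{1+\omega}/2).$$
By Markov's inequality, $\nu^{\otimes2}(|u^Tu'|>n^{-\omega})\le e^{-n}$ outside an event of probability $O(n^{-2})$. We work where this holds.

Put
$$o_l=\nu^{\otimes2}|u^Tu'|^l,\qquad w_l=\nu^{\otimes2}\{\tilde H\tilde H'(u^Tu')^l\}.$$
Then $w_0=0$ and $0\le w_l\le4o_l$. Also $o_l\le n^{-\omega l}+e^{-n}(1-c_0)^l$, so $\sum_{l>L}o_l=O(n^{-2})$.

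**Upper bound on $D_R$.** Split $\nu(R_u)-1$ into the terms with $1\le l\le L$ and the remainder. The remainder has squared $L^2(Q)$ norm $O(n^{-2})$. The first part is a polynomial of degree at most $2L$ with squared norm $O(n^{-\omega})$. By hypercontractivity, its moment of order $2L$ is $O(n^{-\omega L})=O(n^{-2})$. Hence $Q\{\nu(R_u)<1/2\}=O(n^{-2})$.

On that set the integrand of $D_R$ is at most $4\nu(R_u)\le2$. It follows that
$$D_R\le2\sum_{l=1}^Lw_l+O(n^{-2}).$$

**Lower bound on $D_S$.** Let $f=\sum_{l\le L}\nu(\tilde HS_{u,l})$. For large $n$,
$$\|\nu(S_u)\|_2^2=\nu^{\otimes2}e^{Au^Tu'}\le e^{An^{-\omega}}+e^{A-n}\le4.$$
Two applications of Cauchy–Schwarz, followed by hypercontractivity, give
$$\|f\|_2^4=\Big\{\int f\,\nu(\tilde HS_u)\,dQ\Big\}^2\le D_S\int f^2\nu(S_u)\,dQ\le2D_S\|f\|_4^2\le2\cdot3^LD_S\|f\|_2^2.$$
Since $A^l/l!\ge(A/L)^l\ge4\cdot3^L$ for $1\le l\le L$,
$$D_S\ge\frac1{2\cdot3^L}\sum_{l=1}^L\frac{A^l}{l!}w_l\ge2\sum_{l=1}^Lw_l.$$
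Thus $D_R\le D_S+O(n^{-2})$. Summing over the $n$ replacements completes the proof. $\square$

The last lemma is a moment-matching bound of the kind used by Lepski et al. (1999), in a form that permits heavy tails.

**Lemma 3.** *Let the real random variables $U$ and $U'$ have the same first $m$ moments, and put $a=\mathbb E|U|^{2m+2}+\mathbb E|U'|^{2m+2}$. For an independent standard normal $g$, the squared Hellinger distance between $U+g$ and $U'+g$ is at most $Ca$, where $C$ is universal.*

*Proof.* We may assume $a\le1/2$. Let $\varphi$ be the standard normal density. Put
$$h(z)=\mathbb E\big[e^{Uz-U^2/2}1\{|U|\le1\}\big],$$
and define $\tilde h$ in the same way from $U'$. Squared Hellinger distance is subadditive over sums of measures, and the omitted parts have total mass at most $a$. The squared distance is therefore at most $a+\int(h-\tilde h)^2h^{-1}\varphi$.

We have $h(z)\ge\frac12e^{-|z|-1/2}$. Also $h-\tilde h=\sum_ld_l\mathrm{He}_l/l!$, where $d_l$ is the difference of the truncated $l$th moments. For $l\le m$, moment matching gives $|d_l|\le a$. For $l>m$,
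$$|d_l|\le\mathbb E|U|^{m+1}+\mathbb E|U'|^{m+1}\le\sqrt{2a}.$$
By hypercontractivity, $\|h-\tilde h\|_{L^4(\varphi)}\le\sqrt{2a}\sum_l3^{l/2}/\sqrt{l!}$. Cauchy–Schwarz finishes the proof. $\square$

### Proof of Proposition 2

Adding observations cannot reduce total variation, so we may assume $n\to\infty$. Put $\rho=1/(m+1)$, $e=B-\mathbb EB$ and $u=\Sigma^{1/2}e/\sqrt v$. The number $v$ is bounded above and away from zero. The transformation
$$\tilde X_i=\Sigma^{-1/2}X_i,\qquad \tilde Y_i=(Y_i-X_i^T\mathbb EB)/\sqrt v$$
is invertible and is the same under both priors. It gives a regression with standard normal design, coefficient $u$ and noise variance $\tau^2/v$.

**Truncation.** By independence, $\operatorname{Var}(e^T\Sigma e)\le2\kappa^2\sum_j\mathbb Ee_j^4=O(1/P)$. With condition 3, this shows that under both priors the event
$$\mathcal G=\big\{\max_j|e_j|\le P^{\rho/8-1/2},\ \ |e^T\Sigma e-\mathbb Ee^T\Sigma e|\le(nP)^{-1/4}\big\}$$
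has probability tending to one. Conditioning both priors on $\mathcal G$ changes each marginal law by $o(1)$ in total variation.

On $\mathcal G$ we have $1-\|u\|^2=\tau^2/v+O((nP)^{-1/4})$, which is bounded away from zero. Replacing the noise variance by $1-\|u\|^2$ thus costs $O(n(nP)^{-1/2})=o(1)$ in Kullback–Leibler divergence.

**The hypothesis of Lemma 2.** For $\|w\|\le1$, we can write $u^Tw=\sum_jw_j'e_j$ with $\|w'\|\le C$. On $\mathcal G$, each $e_j$ may be replaced by $e_j1\{|e_j|\le P^{\rho/8-1/2}\}$. By Cauchy–Schwarz and condition 3, the truncated sum has unconditional mean $O(P^{-1/2})$. Since $n\le P^{1-\rho}$ for large $P$, Hoeffding's inequality gives
$$\Pr(|u^Tw|>n^{-\rho/8}\mid\mathcal G)\le4\exp(-cP^{1-\rho/2})\le\exp(-n^{1+\rho/8}).$$

**Comparison.** Let $H$ be a fair sign that chooses between the conditioned priors. In any experiment, the total variation distance between the two laws of the data satisfies
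$$\mathrm{TV}^2\le\mathbb E\{\mathbb E(H\mid\text{data})^2\}\le\mathrm{TV}.$$
By Lemma 2 with $\omega=\rho/8$, it suffices to show that the two laws of $\sqrt{An}\,u+g$ merge in total variation. For this we may remove the conditioning on $\mathcal G$.

Since $\Sigma^{-1}\succeq I/\kappa$, this observation can be generated from $\sqrt{A\kappa n/v}\,e+g$ by adding independent noise and applying a linear map. The latter vector has independent coordinates. By Lemma 3, the squared Hellinger distance between its two laws is at most
$$C\,P\,(n/P)^{m+1}=o(1).\qquad\square$$

### Proof of Theorem 2(b)

Fix $h>0$. Let $G'_\xi=G_\xi^\epsilon$ if this law from Lemma 1 is supported in $[-x_0,x_0]$, and let $G'_\xi=G_\xi$ otherwise. By dominated convergence, we can choose $\epsilon$ small and then $x_0$ large so that
$$\mathbb E\big|\min_{N\in\mathcal N}G'_\xi(N)-\ell_r(\xi)\big|\le h.\tag{A.7}$$
Let $\Pr'$ be the law obtained by using $G'$ in Assumption S. All marginal moments of $b_j$ remain finite.

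Apply Proposition 2 with $m=2r+1$, conditionally on $\Gamma$. Conditions 1 and 2 hold by construction. By Markov's inequality, condition 3 holds with arbitrarily high probability when its constant is large. Hence
$$\Pr{}'(|\hat S|\ge tP)=\Pr(|\hat S|\ge tP)+o(1).\tag{A.8}$$

It remains to count false discoveries under $\Pr'$. Let $\mathcal E$ be the event
$$\sum_{j\in\hat S}1\{b_j\in\hat N_j\}\le\sum_{j\in\hat S}G'_{\xi_j}(\hat N_j)-hP.$$
If the rule's output were independent of $b$ given $\Gamma$, Hoeffding's inequality would bound the probability of $\mathcal E$ by $e^{-2h^2P}$. The actual dependence is limited by the Gaussian channel bound
$$\mathcal I(b;\text{data}\mid\Gamma)\le\tfrac n2\log(1+\kappa\,\mathbb Eb_j^2/\tau^2)=O(n).$$
Data processing applied to the indicator of $\mathcal E$ therefore gives
$$\Pr{}'(\mathcal E)\le\frac{O(n)+\log2}{2h^2P}\to0.$$

By (A.1) and (A.7), with $\Pr'$-probability tending to one, any nonempty $\hat S$ contains at least $|\hat S|\Phi_r(|\hat S|/P)-3hP$ false discoveries. On this event, $|\hat S|\ge tP$ implies $\mathrm{FDP}\ge\Phi_r(t)-3h/t$.

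A supremum over $B$ is at least the corresponding average under $\Pr'$. Both assertions now follow from (A.8) on letting $h\to0$. $\square$

### Proof of Proposition 3

**(a)** Fix $0<\pi_0<1-R^2$. Independently replace each $b_j$ by zero with probability $\pi_0$, and by $b_j/(1-\pi_0)$ otherwise. This preserves conditional means. Change the noise variance to
$$\tau'^2=\tau^2-\frac{\pi_0}{1-\pi_0}\,\frac1P\sum_j\mathbb E(b_j^2\mid\Gamma),$$
where the expectation is under the original prior. This quantity converges in probability to a positive number, and we restrict to those $\Gamma$ for which it exceeds half its limit.

Proposition 2 applies conditionally on $\Gamma$ with $m=1$, so (A.8) holds. Every null set contains zero and so has probability at least $\pi_0$ under the new kernel. The counting argument for Theorem 2(b) gives the result with $\pi_0$ in place of $1-R^2$. Let $\pi_0\uparrow1-R^2$.

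**(b)** Put $v=\tau^2+\mathbb Eb_j^2$ and $u=B/\sqrt v$. Condition the prior on
$$\big|\|B\|^2-\mathbb Eb_j^2\big|\le(np)^{-1/4},\qquad \sum_jb_j^4\le2P\,\mathbb Eb_j^4.$$
This event is invariant under sign changes and has probability tending to one. As in the proof of Proposition 2, we may replace the noise variance of $Y_i/\sqrt v$ by $1-\|u\|^2$ at a cost of $o(1)$.

By (A.6), the chi-squared divergence from the model with $B=0$ and noise variance $v$ satisfies
$$1+\chi^2=\mathbb E(1-u^Tu')^{-n}\le\mathbb E\exp(Cn|u^Tu'|),$$
where $u'$ is an independent copy of $u$.

By sign invariance, $u^Tu'$ has the law of $\sigma^TV\sigma'$, where $\sigma,\sigma'\in\{\pm1\}^p$ are independent and uniform, and
$$V_{ii'}=\sum_{j:\,j_1=i,\ j_2=i'}u_ju_j',\qquad \|V\|_F^2\le\frac P{p^2}\sum_ju_j^2u_j'^2\le\frac C{p^2}.$$
Comparing signs with standard normal variables gives, for $|h|\,\|V\|_F<1$,
$$\mathbb E\big(e^{h\sigma^TV\sigma'}\mid V\big)\le\det(I-h^2VV^T)^{-1/2}\le(1-h^2\|V\|_F^2)^{-1/2}.$$
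Thus $\mathbb E\exp(cp|u^Tu'|)\le C$. Since $n\ll p$, Jensen's inequality yields $\chi^2\to0$. When $B=0$ every discovery is false, so the FDR there is $\Pr(\hat S\ne\emptyset)+o(1)$. $\square$

### Proof of Proposition 4

By (4), strict almost sure inequalities between local rates give strict inequalities between the corresponding functions $\Phi$. Bounded pointwise limits also pass to $\Phi$. It therefore suffices to study the local rates.

**(a)** By (3), $\ell_{r+1}(\xi)<\ell_r(\xi)$ unless $q_{r+1}(0)=0$. By the determinantal formula for orthogonal polynomials, the latter condition is
$$\det\{m_{i+i'+1}(\xi)\}_{i,i'=0}^r=0,$$
a polynomial equation in $\xi$.

Set every coordinate of $\xi$ equal to $x$ and let $x\to\infty$. Under (2), $(b_j-Dx^K)/x^{K-1}$ converges in all moments to a nondegenerate normal variable. The zeros of $q_{r+1}$ therefore lie within $O(x^{K-1})$ of $Dx^K$, and are eventually non-zero. The determinant is thus not identically zero. Since $\xi$ has a density, it vanishes with probability zero.

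**(b)** For $K=2$, the law $G_\xi$ has a moment generating function near zero, so it is determined by its moments. By Lemma 1, choose $G_r$ matching its first $2r+1$ moments with $G_r(N)\ge\ell_r(G_\xi,N)-1/r$. The method of moments gives $G_r\Rightarrow G_\xi$. Since $N$ is closed,
$$G_\xi(N)\le\lim_r\ell_r(G_\xi,N)\le\limsup_rG_r(N)\le G_\xi(N).$$

**(c)** Fix $\xi$. We first show that $G_\xi$ has a density satisfying
$$w(x)\ge c\exp(-C|x|^{2/3}).\tag{A.9}$$
Put $h=(1+|x|)^{1/3}$. In the first component of (2), require the second and third factors to lie in $[h,h+1]$, and any later factors to lie in $[1,2]$. Require also that the sum of the other components lies in $[-1,1]$. This event has probability at least $ce^{-Ch^2}$.

Given all these variables, $b_j$ is normal with mean $O(h^2)$ and standard deviation of order $h^2$. Its density at $x$ is at least $ch^{-2}e^{-Ch^2}$. This proves (A.9).

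We now use Krein's classical argument. Let $f\ge1_N$ be a polynomial of any degree with $\int fw\le2$. For non-real $z$, let $\mathcal K_z(x)=|\operatorname{Im}z|/(\pi|x-z|^2)$ be the Poisson kernel. Factoring $f$ into linear terms shows that $\log|f(z)|\le\int\mathcal K_z\log f$. For $|z|=2$, Jensen's inequality and (A.9) then give
$$\log|f(z)|\le\log\int\mathcal K_zfw-\int\mathcal K_z\log w\le\log\frac C{|\operatorname{Im}z|}.$$

On this circle $|z^2-4|=4|\operatorname{Im}z|$, so $(z^2-4)f(z)$ is bounded there by a constant independent of $f$. The maximum principle and Cauchy's estimate give $|f'|\le C$ on $[-1,1]$.

Since $f(0)\ge1$, we have $f\ge1/2$ on a fixed interval around zero, at least half of which lies outside $N$. Hence
$$\int f\,dG_\xi\ge G_\xi(N)+c$$
for some $c\in(0,1]$ independent of the degree of $f$. The same inequality is immediate when $\int fw>2$. Therefore $\inf_r\ell_r(\xi)>\ell^*(\xi)$. $\square$
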